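# One recursive neuron suffices for the Markovian bias of tree-processing networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hammer, Tiňo and Micheli showed that recursive neural networks (RecNNs) with small weights and definite memory tree models approximate each other uniformly on trees of arbitrary height (10). To simulate memory length $L$ over an alphabet $\Sigma$ with fan-out $k$, they use $|\Sigma|(1+k+\dots+k^L)$ specially wired recursive neurons. We prove that for the hyperbolic tangent and the logistic function a single recursive neuron suffices, for all $\Sigma$, $k$ and $L$. No special wiring is needed: almost every choice of weights, for any number of neurons, works once the recursive weights are scaled down far enough. For other bounded analytic activation functions, two neurons suffice. We also show that an activation function which is affine near the origin can force $\Omega(L/\log L)$ neurons, and we bound the precision and the weight size which the simulation requires.

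**Keywords:** Recursive Networks, Definite Memory, Minimal Width, Random Initialization, Hurwitz Series

## 1. Introduction

Recursive neural networks process a labeled tree from the leaves to the root. The same transition function is applied at every node, and a feedforward readout maps the state of the root to the output. Training usually starts from small random weights. In tree echo state networks, the recursive part keeps a random contractive initialization and only the readout is trained (5). It is therefore natural to ask which functions such an untrained recursive part can support.

Hammer and Tiňo related small weight networks for sequences to definite memory machines (9). Hammer, Tiňo and Micheli extended this equivalence to trees (10). In one direction, every contractive RecNN is uniformly close to a model which reads only the top $L$ levels of its input. In the other direction, every such model over a finite alphabet is uniformly close to a RecNN with small weights (10, Theorem 12). The second direction uses a shift register with one neuron for each pair of a label and a position. It thus concerns exponentially large networks with a particular connection pattern. It does not apply to randomly initialized networks of fixed size, such as the two-neuron networks in the experiments of (10).

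We remove both restrictions. Our main result, Theorem 9, says the following for the hyperbolic tangent and the logistic function. *Fix any number of recursive neurons, even one, and almost any weights. For every $L$, once the recursive weights are multiplied by a sufficiently small positive factor, every model with memory length $L$ can be approximated uniformly on all trees by choosing only the readout.*

Several earlier results are close to this one. For sequences, a one-dimensional state is easily seen to suffice, since the labels can act as contractions with disjoint images, as in fractal encodings (14). Universality theorems for echo state networks (6, 7) treat real-valued sequences and let the number of neurons depend on the target. For symbolic trees, Hammer obtained encodings with a bounded number of neurons, which give interpolation and approximation in probability (8). For message passing networks on graphs, Khalife and Basu separated trees of depth two with one sigmoidal neuron (13). Amir, Gortler, Avni, Ravina and Dym showed that one feature per node with generic weights attains the separation power of the Weisfeiler–Leman test (1), and Bravo, Kozachinskiy and Rojas gave a direct proof (3). We borrow from (1, 3) the device of avoiding the zero sets of countably many analytic functions.

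These results on trees and graphs give distinct codes to distinct finite inputs. Uniform approximation needs more: the codes of trees with different top levels must stay a positive distance apart, whatever is attached below. Theorem 15 will show that injectivity on finite trees does not imply this. One can shut out the lower levels by spending one neuron per level, which gives $L$ neurons. A single neuron cannot shut them out. Moreover, its weights commute, so the nodes reached by the paths "left, right" and "right, left" can affect the root equally to leading order. The terms which tell them apart are mixed with the contributions of deeper nodes. We therefore have to show that a formal power series computed by the neuron determines an *infinite* tree, and we do so by reduction modulo large primes. We know of no earlier bound independent of $L$ for fan-out at least two.

We first fix the models and reduce the problem to a statement about power series. We then prove the result for one neuron and turn to other activation functions. Finally, we estimate the necessary precision and weight size.

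## 2. Tree-processing models and margins

Let $\Sigma$ be a finite alphabet containing at least two symbols, $0$ and $1$. A tree with fan-out $k$ is either the empty tree $\xi$ or has the form $x(t_1,\dots,t_k)$ with $x\in\Sigma$ and subtrees $t_i$. We write $\Sigma_k^*$ for the finite trees and $\Sigma_k^\infty$ for the finite or infinite trees. Positions in a tree are words over $\{1,\dots,k\}$, and the depth of a position is its length.

The truncation $T_L$ keeps the nodes of depth less than $L$:

$$T_0(t)=T_L(\xi)=\xi,\qquad T_{L+1}(x(t_1,\dots,t_k))=x(T_L(t_1),\dots,T_L(t_k)).$$

Its finitely many values are called $L$-truncations. We give $\Sigma_k^\infty$ the topology generated by the fibers of the maps $T_L$. As an inverse limit of finite sets, this space is compact. Throughout, $|\cdot|$ is the maximum norm and memory lengths satisfy $L\ge1$.

**Definition 1** *A function $h:\Sigma_k^*\to\mathbb R^{n'}$ is* Markovian *with memory length $L$, or a* definite memory tree model*, if $h=h\circ T_L$.*

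All activation functions $\sigma:\mathbb R\to\mathbb R$ are assumed to be bounded, Lipschitz continuous and nonconstant. They act componentwise on vectors. As in (10), labels are presented in unary code, so the input weights and the bias together amount to one vector $b_x$ for each label $x$.

**Definition 2** *An* encoder *with $n$ neurons is a map $u:\Sigma_k^*\to\mathbb R^n$ of the form*

$$u(\xi)=y,\qquad u(x(t_1,\dots,t_k))=\sigma\Big(b_x+\sum_{i=1}^kW_i\,u(t_i)\Big),$$

*with initial context $y\in\mathbb R^n$, vectors $b_x\in\mathbb R^n$ and recursive weights $W_i\in\mathbb R^{n\times n}$. A* readout *is a feedforward network $g$ with one hidden layer of $\sigma$-units and affine output. A* RecNN *is a composition $g\circ u$.*

**Definition 3** *The* margin *of an encoder $u$ at memory length $L$ is*

$$\gamma_L(u)=\inf\{|u(t)-u(t')| : t,t'\in\Sigma_k^*,\ T_L(t)\ne T_L(t')\}.$$

*We call $u$* $L$-universal *if for every Markovian $h$ with memory length $L$ and every $\epsilon>0$ there is a readout $g$ with $|h(t)-g(u(t))|\le\epsilon$ for all $t\in\Sigma_k^*$.*

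**Lemma 4** *An encoder $u$ is $L$-universal if and only if $\gamma_L(u)>0$.*

**Proof** Suppose $\gamma_L(u)>0$. The closures of the finitely many sets $\{u(t):T_L(t)=\tau\}$ are compact and pairwise disjoint. The function which equals $h(\tau)$ on the set belonging to $\tau$ is therefore continuous on their union. Networks with one hidden layer and a continuous, bounded, nonconstant activation function are dense in the continuous functions on any compact subset of $\mathbb R^n$ (11). This gives $g$.

Conversely, let $h$ assign distinct integers to the $L$-truncations, and take $\epsilon=1/3$. The resulting readout has a Lipschitz constant $C$, and $\gamma_L(u)\ge1/(3C)$. □

## 3. Small weight encoders are governed by power series

Let $\sigma$ be real analytic. We write $W_i=sA_i$ with a scalar $s$, collect the $b_x$ and $A_i$ in a parameter vector $\theta$, and denote the encoder by $u_s$.

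There are constants $C_0$ and $C_1$, independent of $s$, such that all states lie in a set of diameter $C_0$ and the transition function is $C_1|s|$-Lipschitz in the states of the children. In particular, it is a contraction for small $s$. Induction on $m$, as in (10, Lemma 4), gives

$$T_m(t)=T_m(t')\quad\Longrightarrow\quad|u_s(t)-u_s(t')|\le C_0(C_1|s|)^m. \tag{3.1}$$

For a finite tree $t$, the state $u_s(t)$ is analytic in $(s,\theta,y)$. Let

$$u_s(t)=\sum_{m\ge0}c_m(t)\,s^m$$

be its expansion at $s=0$. Each $c_m(t)$ is an analytic function of $(\theta,y)$. By (3.1), it depends on $t$ only through $T_{m+1}(t)$. We can thus put $c_m(t)=c_m(T_{m+1}(t))$ for infinite trees.

**Lemma 5** *Fix $(\theta,y)$, and suppose that the sequence $(c_m(t))_{m\ge0}$ determines $t\in\Sigma_k^\infty$. Then for every $L$ there are $N\in\mathbb N$ and $\kappa,s_L>0$ such that $\gamma_L(u_s)\ge\kappa s^N$ for $0<s\le s_L$.*

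**Proof** The pairs $(t,t')$ with $T_L(t)\ne T_L(t')$ form a compact subset of $\Sigma_k^\infty\times\Sigma_k^\infty$. It is covered by the open sets $\{c_m(t)\ne c_m(t')\}$. Hence there is $N\ge L$ such that every such pair differs in a coefficient of order at most $N$.

There are finitely many pairs $\tau,\tau'$ of $(N+1)$-truncations with $T_L(\tau)\ne T_L(\tau')$. For each of them, $u_s(\tau)-u_s(\tau')$ vanishes to order at most $N$ at $s=0$. So for some $\kappa>0$ and all small $s>0$, all these differences have norm at least $2\kappa s^N$. For arbitrary finite trees with $T_L(t)\ne T_L(t')$, estimate (3.1) now yields

$$|u_s(t)-u_s(t')|\ge2\kappa s^N-2C_0(C_1s)^{N+1}.$$

The right-hand side is at least $\kappa s^N$ for small $s$. □

Although there are uncountably many trees, there are only countably many functions $c_m(t)-c_m(t')$. An analytic function which is not identically zero vanishes only on a Lebesgue null set. The hypothesis of Lemma 5 therefore holds for almost all parameters as soon as the following is true:

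$$\text{for all } t\ne t' \text{ in }\Sigma_k^\infty,\text{ some } c_m(t)-c_m(t') \text{ is not identically zero.} \tag{3.2}$$

Here we may either fix $y$ and vary $\theta$, or vary both. If (3.2) holds for $n$ neurons, it also holds for more neurons: set the connections from the additional neurons to zero and look at the first $n$ components.

## 4. A single neuron implements all definite memory tree models

**Definition 6** *An activation function is* exponential-rational *if $\sigma(z)=\rho(e^{\alpha z})$, where $\alpha\ne0$ and $\rho=P/Q$ is nonconstant, with $P,Q\in\mathbb Z[X]$, $\deg P\le\deg Q$, and $Q$ without zeros in $[0,\infty)$.*

The logistic function has $\rho=X/(1+X)$ and $\alpha=1$. The hyperbolic tangent has $\rho=(X-1)/(X+1)$ and $\alpha=2$.

Fix such a function and any $y\in\mathbb R$. To prove (3.2) for one neuron, we introduce a sequence of formal neurons. The first is the given neuron. The $j$-th may choose its bias according to the top $j$ levels of the current subtree. We will show that this additional information never helps to distinguish two trees.

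Put $\mathbb K=\mathbb Q(y)$. For $j\ge1$, let $\mathcal T_j$ be the set of $j$-truncations, with $\xi$ omitted if $y=0$. Define finite sets of indeterminates

$$\Lambda_1=\{\beta_x:x\in\Sigma\},\qquad\Lambda_{j+1}=\Lambda_j\cup\{\lambda_{j,i,\tau}:1\le i\le k,\ \tau\in\mathcal T_j\}.$$

For $t=x(t_1,\dots,t_k)$ define monomials

$$B_1(t)=\beta_x,\qquad B_{j+1}(t)=B_j(t)\prod_{i=1}^k\lambda_{j,i,T_j(t_i)},$$

where $\lambda_{j,i,\xi}$ means $1$ if $y=0$. These monomials are nonconstant. For nonempty trees, $B_j(t)=B_j(t')$ holds exactly when $T_j(t)=T_j(t')$.

Let $w=(w_1,\dots,w_k)$ be further indeterminates. Define $U_j(t)\in\mathbb K(\Lambda_j)[[w]]$ for $t\in\Sigma_k^\infty$ by

$$U_j(\xi)=y,\qquad U_j(t)=\rho\Big(B_j(t)\exp\sum_iw_iU_j(t_i)\Big). \tag{4.1}$$

The denominator on the right has the nonzero constant term $Q(B_j(t))$, so it is invertible. The terms of degree $m$ on the right involve only terms of degree less than $m$ of the children. Hence (4.1) has a unique solution, also on infinite trees, and each coefficient depends on a finite truncation only. The same uniqueness argument applies to the variants of (4.1) below.

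Let $r_j(t)$ be the constant term of $U_j(t)$. It equals $y$ for $t=\xi$ and $\rho(B_j(t))$ otherwise. We claim that

$$\text{the elements } r_j(\tau),\ \tau\in\mathcal T_j,\text{ are linearly independent over }\mathbb K. \tag{4.2}$$

Indeed, expand $\rho(X)=\rho(0)+cX^d+\cdots$ with $c\ne0$ and $d\ge1$. For nonempty $\tau$, the term of lowest degree in $\rho(B_j(\tau))-\rho(0)$ is $cB_j(\tau)^d$. These monomials are distinct and nonconstant. So the functions $\rho(B_j(\tau))$ together with $1$ are linearly independent, which gives (4.2). In particular, $r_j(t)$ determines $T_j(t)$, also when $y=0$.

We need one tool from algebra. For a subring $R$ of a field of characteristic zero, the *Hurwitz series*

$$\mathcal H(R)=\Big\{\sum_{\nu\in\mathbb N_0^k}h_\nu\frac{w^\nu}{\nu!}:h_\nu\in R\Big\}$$

form a ring; see (12). By the geometric series, an element is invertible in this ring if its constant term $h_0$ is a unit of $R$. The next lemma is a form of the classical description of divided powers in characteristic $p$.

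**Lemma 7** *Let $p>N$ be prime, and let $\psi:R\to F$ be a ring homomorphism into a field of characteristic $p$. With new indeterminates $v=(v_1,\dots,v_k)$, put $S=F[w,v]/(w,v)^{N+1}$. Then $\psi$ extends to a ring homomorphism $\pi:\mathcal H(R)\to S$ such that for all $h\in\mathcal H(R)$ we have $\exp(w_ih)\in\mathcal H(R)$ and*

$$\pi(\exp(w_ih))=\exp\big(w_i\pi(h)+v_i\psi(h_0)^p\big).$$

*On the right, $\exp$ is the exponential series cut off after degree $N$.*

**Proof** Write $e_{i,m}=w_i^m/m!$. Put

$$\pi(e_{i,a+pb})=\frac{w_i^a\,v_i^b}{a!\,b!}\quad(0\le a,b<p),\qquad\pi(e_{i,m})=0\quad(m\ge p^2),$$

and let $\pi(h)=\sum_\nu\psi(h_\nu)\prod_i\pi(e_{i,\nu_i})$. This is a finite sum, and $\pi$ is additive.

For multiplicativity it suffices to check that $\pi$ respects the relations $e_{i,m}e_{i,m'}=\binom{m+m'}{m}e_{i,m+m'}$. If $m\ge p^2$ or $m'\ge p^2$, both sides give zero. Otherwise write $m=a+pb$ and $m'=a'+pb'$ in base $p$. If $a+a'<p$ and $b+b'<p$, the relation follows from Lucas' congruence

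$$\binom{m+m'}{m}\equiv\binom{a+a'}{a}\binom{b+b'}{b}\pmod p.$$

In the remaining case the addition has a carry, so $p$ divides $\binom{m+m'}{m}$. The product $\pi(e_{i,m})\pi(e_{i,m'})$ is then a multiple of $w_i^p$ or $v_i^p$, and these vanish in $S$.

The series $\exp(w_ih)=\sum_me_{i,m}h^m$ converges coefficientwise in $\mathcal H(R)$. Since $\pi$ reads only finitely many coefficients,

$$\pi(\exp(w_ih))=\sum_{0\le a,b<p}\frac{(w_i\pi(h))^a}{a!}\,\frac{(v_i\pi(h)^p)^b}{b!}=\exp\big(w_i\pi(h)+v_i\pi(h)^p\big).$$

Finally, $\pi(h)-\psi(h_0)$ lies in the ideal $(w,v)$, whose $p$-th power is zero. Hence $\pi(h)^p=\psi(h_0)^p$. □

Thus coefficients of high order, read modulo $p$, simulate additional weights $v_i$ which see only the constant terms of the children. The next lemma turns this into one more level of information.

**Lemma 8** *For $t,t'\in\Sigma_k^\infty$ and $j\ge1$, the equality $U_j(t)=U_j(t')$ implies $U_{j+1}(t)=U_{j+1}(t')$.*

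**Proof** Abbreviate $\Lambda=\Lambda_j$, $B=B_j$, $U=U_j$ and $r=r_j$. Let $\hat\Lambda$ be a disjoint copy of $\Lambda$. A hat on an expression means that each indeterminate of $\Lambda$ is replaced by its copy. Define series $V(\cdot)\in\mathbb K(\Lambda,\hat\Lambda)[[w,v]]$ on all trees by

$$V(\xi)=y,\qquad V(t)=\rho\Big(B(t)\exp\sum_i\big(w_iV(t_i)+v_i\hat r(t_i)\big)\Big). \tag{4.3}$$

*Step 1: $U(t)=U(t')$ implies $V(t)=V(t')$.* Suppose that $V(t)-V(t')$ has a nonzero coefficient in total degree $N$. Put

$$D=N!\prod_\tau Q(B(\tau)),\qquad R=\mathbb Z[y][\Lambda,1/D],\qquad R'=\mathbb Z[y][\Lambda,\hat\Lambda,1/(D\hat D)],$$

where $\tau$ runs over the nonempty $j$-truncations.

All values of $U$ lie in $\mathcal H(R)$. For finite trees this follows by induction from (4.1), because each $Q(B(\tau))$ is a unit of $R$. For infinite trees it follows by truncation. In the same way, all coefficients of degree at most $N$ of the values of $V$ lie in $R'$. Our nonzero coefficient therefore has the form $G/(D\hat D)^e$ with $0\ne G\in\mathbb Z[y][\Lambda,\hat\Lambda]$. Let $g_0\in\mathbb Z[y]$ be a nonzero coefficient of $G$.

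There are arbitrarily large primes $p$ with a homomorphism $\mathbb Z[y]\to\mathbb F_p$ which does not annihilate $g_0$. If $y$ is transcendental, send $y$ to an integer which is not a root of the polynomial $g_0$, and take $p$ large. If $y$ is algebraic with primitive minimal polynomial $\mu$, then $\mathbb Z[y]\cong\mathbb Z[X]/(\mu)$. Like every nonconstant integer polynomial, $\mu$ has a root modulo infinitely many primes. Since $g_0$ divides a nonzero integer in $\mathbb Z[y]$, all sufficiently large primes among these will do.

Choose such a prime $p>\max\{N,|Q(0)|,\deg G\}$. Extend the homomorphism to

$$\psi:R'\to F=\mathbb F_p(\Lambda),\qquad\lambda\mapsto\lambda,\quad\hat\lambda\mapsto\lambda^p\qquad(\lambda\in\Lambda).$$

This is possible because the constant term of $D$ is not divisible by $p$. As $\deg G<p$, distinct monomials of $G$ are sent to distinct monomials. Hence $\psi(G)\ne0$.

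Every $f\in\mathbb F_p(\Lambda)$ satisfies $f(\Lambda^p)=f(\Lambda)^p$. So $\psi(\hat r(\tau))=\psi(r(\tau))^p$ for every tree $\tau$. Let $\pi$ be the homomorphism of Lemma 7 for the restriction of $\psi$ to $R$. Applying it to (4.1) gives, for every nonempty tree $\tau$ with subtrees $\tau_i$,

$$\pi(U(\tau))=\rho\Big(B(\tau)\exp\sum_i\big(w_i\pi(U(\tau_i))+v_i\psi(\hat r(\tau_i))\big)\Big)\quad\text{in }S.$$

Cutting off (4.3) after degree $N$ and applying $\psi$ to the coefficients gives the same recursion, with the same value $\psi(y)$ at $\xi$. By uniqueness, $\pi(U(\tau))=\psi(V(\tau))$ in $S$ for all $\tau$. Now $U(t)=U(t')$ forces $\psi(G)=0$, a contradiction.

*Step 2: $V(t)=V(t')$ implies $U_{j+1}(t)=U_{j+1}(t')$.* Consider the homomorphism of $\mathbb K(\Lambda)$-algebras

$$\chi:\mathbb K(\Lambda)[\Lambda_{j+1}\setminus\Lambda]\to\mathbb K(\Lambda,\hat\Lambda)[[v]],\qquad\lambda_{j,i,\tau}\mapsto\exp(v_i\hat r(\tau)).$$

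By (4.2), distinct monomials are sent to exponentials of distinct linear forms in $v$. These are joint eigenvectors of the operators $\partial/\partial v_i$ with distinct tuples of eigenvalues. They are therefore linearly independent over $\mathbb K(\Lambda,\hat\Lambda)$, and $\chi$ is injective.

The map $\chi$ extends injectively to the ring of fractions whose denominators do not vanish when all $\lambda_{j,i,\tau}$ are set to $1$, since it sends such denominators to invertible series. This ring contains all coefficients of the values of $U_{j+1}$, because $Q(B_{j+1}(\tau))$ becomes $Q(B(\tau))\ne0$ under this substitution. For every nonempty $\tau$ we have

$$\chi(B_{j+1}(\tau))=B(\tau)\exp\sum_iv_i\hat r(\tau_i).$$

This includes the case $y=0$, where $\hat r(\xi)=0$. So $\chi$ turns the recursion for $U_{j+1}$ into (4.3), and $\chi(U_{j+1}(\tau))=V(\tau)$ for all $\tau$. Injectivity of $\chi$ completes the proof. □

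We can now prove the main result.

**Theorem 9** *Let $\sigma$ be exponential-rational, for example the hyperbolic tangent or the logistic function. Let the finite alphabet $\Sigma$, the fan-out $k$, the number of neurons $n\ge1$ and the initial context $y\in\mathbb R^n$ be arbitrary. Then Lebesgue almost every $\theta$ has the following property. For every $L$ there is $s_L>0$ such that, for all $0<s\le s_L$, the transition function is a contraction and $u_s$ is $L$-universal. That is, for every Markovian $h$ with memory length $L$ and every $\epsilon>0$, some readout $g$ satisfies*

$$|h(t)-g(u_s(t))|\le\epsilon\qquad\text{for all }t\in\Sigma_k^*.$$

**Proof** By Lemmas 4 and 5 and the remarks after Lemma 5, it suffices to prove (3.2) for $n=1$ and fixed $y$.

Suppose $U_1(t)=U_1(t')$. By Lemma 8, $U_j(t)=U_j(t')$ for all $j$. Comparing constant terms gives $T_j(t)=T_j(t')$ for all $j$, so $t=t'$.

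Hence for $t\ne t'$ the series $U_1(t)-U_1(t')$ has a nonzero homogeneous part of some degree $m$ in $w$. This part is a nonzero rational function of $(\beta,w)$ with real coefficients, and its denominator is a product of factors $Q(\beta_x)$. It is thus defined and not identically zero on $(0,\infty)^\Sigma\times\mathbb R^k$. Substituting $\beta_x=e^{\alpha b_x}$ and $w_i=\alpha sA_i$ turns (4.1) into the recursion for the Taylor series of $u_s$. The homogeneous part becomes $(c_m(t)-c_m(t'))s^m$, which proves (3.2). □

The exceptional null set depends neither on $L$ nor on $h$. Its complement is dense, so the $b_x$ can be taken arbitrarily small as well. If $\theta$ is drawn from any distribution with a density, dominated convergence shows that the probability of $u_s$ being $L$-universal tends to one as $s\to0$.

The equivalence of (10) now takes the following form.

**Corollary 10** *Let $\sigma$ be exponential-rational, let $n=1$, and fix $y$ and $\theta$ as in Theorem 9. For $h:\Sigma_k^*\to\mathbb R^{n'}$ the following are equivalent:*

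1. *$h$ is a uniform limit of RecNNs with contractive transition functions and any numbers of neurons.*
2. *$h$ is a uniform limit of Markovian functions.*
3. *$\inf_g\sup_t|h(t)-g(u_s(t))|\to0$ as $s\downarrow0$, where $g$ ranges over the readouts.*

**Proof** For a contractive RecNN, the estimate (3.1) with its contraction parameter and the Lipschitz continuity of $g$ show that $g\circ u\circ T_L\to g\circ u$ uniformly; this is (10, Theorem 5). So 1 implies 2. Theorem 9 shows that 2 implies 3. Finally, 3 implies 1 because the transition function is a contraction for small $s$. □

## 5. Other activation functions

Lemma 7 is specific to the exponential function. With a second neuron we can instead imitate squaring by a second difference quotient, a standard device; see, for example, (8). Squaring can then be analyzed modulo $2$.

**Lemma 11** *Let $\sigma$ be real analytic and $n=2$. If $T_L(t)\ne T_L(t')$, then for some $m<2^L$ the function $c_m(t)-c_m(t')$ of $(\theta,y)$ is not identically zero.*

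**Proof** After applying $T_{2^L}$ we may assume that both trees are finite. For an analytic function $\varphi$ and scalar parameters $a_i$, $\beta_x$ and $\beta_\xi$, define

$$Z_\varphi(\xi)=\beta_\xi,\qquad Z_\varphi(x(t_1,\dots,t_k))=\beta_x+s\sum_ia_i\,\varphi(Z_\varphi(t_i)).$$

Regard each empty subtree as a leaf labeled $\xi$, and write $t(\omega)$ for the label at position $\omega$. For $\varphi(z)=z^2$, the value $Z_\varphi(t)$ is an integer polynomial. Squaring is additive modulo $2$, so induction on $t$ gives

$$Z_\varphi(t)\equiv\sum_{\omega=i_1\dots i_d}s^{2^d-1}\,a_{i_1}a_{i_2}^2\cdots a_{i_d}^{2^{d-1}}\,\beta_{t(\omega)}^{2^d}\pmod2,$$

where $\omega$ runs over the positions of $t$. Each monomial determines the label $t(\omega)$. It also determines $\omega$, since the binary digits of the exponent of $a_i$ mark the occurrences of $i$ in $\omega$.

The trees $t$ and $t'$ have different labels at a common position of some depth $d<L$. So, for $M=2^d-1$, the coefficients of $s^M$ in $Z_\varphi(t)$ and $Z_\varphi(t')$ are different polynomials. Fix real values of $(a,\beta)$ at which they differ.

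Since $\sigma$ is analytic and not affine, there is $z_0$ with $\sigma'(z_0)\sigma''(z_0)\ne0$. As $\delta\to0$, the functions

$$\varphi_\delta(z)=\frac{\sigma(z_0+\delta z)+\sigma(z_0-\delta z)-2\sigma(z_0)}{\delta^2\sigma''(z_0)}$$

converge locally uniformly to $z^2$, together with all derivatives. The coefficient of $s^M$ in $Z_\varphi(t)$ is a polynomial in finitely many values and derivatives of $\varphi$ at the points $\beta_x$ and $\beta_\xi$. We can therefore fix $\delta>0$ so small that, with $Z=Z_{\varphi_\delta}$, the coefficients of $s^M$ in $Z(t)$ and $Z(t')$ differ. We also require that $\sigma'$ has no zero within distance $\delta(1+|\beta|)$ of $z_0$.

Put $u^\pm=\sigma(z_0\pm\delta Z)$. Then $\varphi_\delta(Z)$ is an affine function of $(u^+,u^-)$. Hence $(u^+,u^-)$ is an encoder with a fixed initial context, recursive weights $sA_i$ for fixed matrices $A_i$, and vectors $b_x$ which depend affinely on $s$.

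Suppose that $c_m(t)-c_m(t')$ vanishes identically for all $m\le M$. The Taylor remainder is uniform on compact sets of parameters, so $u^+(t)-u^+(t')=O(s^{M+1})$. By the condition on $\sigma'$, also $Z(t)-Z(t')=O(s^{M+1})$. This contradicts the choice of $\delta$. □

Lemma 11 establishes (3.2) for two neurons. With Lemmas 4 and 5 we obtain:

**Theorem 12** *For every real analytic activation function and every $n\ge2$, the conclusion of Theorem 9 holds for Lebesgue almost every $(\theta,y)$.*

The simulation in (10) allows every strictly increasing, bounded, Lipschitz continuous activation function. In that generality, a constant number of neurons with arbitrarily small weights is impossible. The worst case is linear in $L$ up to a logarithmic factor.

**Theorem 13** *(a) If $\sigma$ is strictly increasing, there is an $L$-universal encoder with $L$ neurons, $y=0$, and arbitrarily small $b_x$ and $W_i$.*

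*(b) Let $k\ge2$. Suppose that all arguments of $\sigma$ occurring in an $L$-universal encoder with $n$ neurons lie in one interval on which $\sigma$ is affine. Then $L\le2n\lceil\log_k(2n)\rceil$.*

If $\sigma$ is affine near $0$, the hypothesis on the arguments in (b) holds for given $n$ whenever all parameters are small enough.

**Proof** (a) Let neuron $1$ have no recursive input, and let neuron $j>1$ receive recursive input only from neuron $j-1$. We choose the weights inductively so that the state of neuron $j$ is an injective function of $T_j(t)$. Given this for $j-1$, the arguments of neuron $j$ on the nonempty $j$-truncations are distinct nonzero linear forms in its own parameters. The same is clearly true for $j=1$. Outside finitely many hyperplanes, these forms take distinct values, none of which is the possible zero of $\sigma$. Such parameters exist arbitrarily close to $0$. The resulting encoder is an injective function of $T_L(t)$, so $\gamma_L>0$.

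(b) The recursion has the form $u(x(t_1,\dots,t_k))=d_x+\sum_iM_iu(t_i)$. For a word $\omega=i_1\dots i_d$ put $M_\omega=M_{i_1}\cdots M_{i_d}$. Choose distinct words $\omega_1,\dots,\omega_{2n}$ of length $\ell=\lceil\log_k(2n)\rceil$. Concatenating them in all possible orders gives $(2n)!$ distinct positions of depth $2n\ell$.

Take the complete tree with leaves at that depth. Let $t$ have label $1$ at the positions given by even permutations, and let $t'$ have label $1$ at those given by odd permutations. All other labels are $0$. Then

$$u(t)-u(t')=\sum_{\phi\in S_{2n}}\operatorname{sgn}(\phi)\,M_{\omega_{\phi(1)}}\cdots M_{\omega_{\phi(2n)}}(d_1-d_0).$$

The Amitsur–Levitzki theorem states that this alternating sum of products vanishes for any $2n$ real $n\times n$ matrices (2). So $u(t)=u(t')$. By Lemma 4 we have $T_L(t)=T_L(t')$, that is, $L\le2n\ell$. □

## 6. Precision and size of the weights

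Let $k\ge2$. A positive margin means that finite precision suffices, independently of the height of the input. Indeed, suppose that the contraction parameter is at most $1/2$ and each node is evaluated with error at most $\gamma_L/5$. Then the state of the root has error at most $2\gamma_L/5$, so it still determines $T_L(t)$.

Few neurons necessarily require many bits. There are at least $2^{k^{L-1}}$ different $L$-truncations, and a $\gamma$-separated subset of $[-1,1]^n$ has at most $(1+2/\gamma)^n$ points. So every $L$-universal encoder with states in $[-1,1]^n$ satisfies

$$\log_2(1+2/\gamma_L)\ge k^{L-1}/n.$$

Two neurons attain this bound up to a polynomial.

**Theorem 14** *Let $\sigma=\tanh$, and fix $\Sigma$, $k$ and $\delta>0$. For every $L$ there is an encoder with two neurons, all parameters smaller than $\delta$ in absolute value, and $\log(1/\gamma_L)\le2^{O(L)}$.*

**Proof** We use $q=2|\Sigma|+4k+2$ variables: the components of $\tanh(b_x)$, the entries of the $A_i$, and the components of $y$.

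The $l$-th derivative of $\tanh$ is an integer polynomial of degree $l+1$ in $\tanh$. By the chain rule and induction, the components of $m!\,c_m(t)$ are integer polynomials in our variables, of degree at most $3m+1$. For the degree, note that a term belonging to a decomposition $m=m_1+\dots+m_l$ has degree at most $l+1+\sum_i(1+3(m_i-1)+1)=3m+1$.

Put $r=1/(16k)$. Let the variables be complex of modulus at most $1$, and let $|s|\le r$. For $|z|\le1/4$ we have $|\tanh z|\le1/3$, so the expression

$$\tanh(b+z)=\frac{\tanh b+\tanh z}{1+\tanh b\,\tanh z}$$

has modulus at most $2$. If the states of the children have norm at most $2$, their weighted sum has norm at most $4kr=1/4$. By induction, $u_s(t)$ is holomorphic and bounded by $2$ on this polydisc for every finite $t$. Cauchy's estimates bound both the values of $c_m(t)$ on the unit polydisc and its coefficients by $2r^{-m}$.

Let $N=2^L$ and $E=3N+2$. Let $H$ be the least integer exceeding $4N!\,r^{-N}$ and $2/\delta$. Following Kronecker's substitution, give the variables the values

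$$H^{-1},\ H^{-E},\ \dots,\ H^{-E^{q-1}}.$$

For $m\le N$, consider a component of $N!\,(c_m(t)-c_m(t'))$ which is not the zero polynomial. It becomes the value at $1/H$ of a nonzero integer polynomial of degree less than $E^q$ whose coefficients are smaller than $H$ in absolute value. This value is nonzero, because $H$ does not divide the leading coefficient. Hence it has modulus at least $H^{-E^q}$.

Put $\kappa=H^{-E^q}/N!$ and $s=\kappa r^{N+1}/16$. Let $T_L(t)\ne T_L(t')$. By Lemma 11 and the preceding paragraph, the first nonzero difference $c_m(t)-c_m(t')$ has $m\le N$ and norm at least $\kappa$. Thus

$$|u_s(t)-u_s(t')|\ge\kappa s^m-4\sum_{l>m}(s/r)^l\ge\kappa s^m-8(s/r)^{m+1}\ge\kappa s^N/2.$$

It follows that $\log(1/\gamma_L)=O(NE^q\log H)\le2^{O(L)}$. All parameters are at most $2/H<\delta$ in absolute value. □

Finally, we show that the scale $s_L$ in Theorem 9 has to depend on $L$. For a single neuron it must be doubly exponentially small. The reason is that sums of sufficiently many Cantor sets tend to contain intervals; compare (4). We use the usual greedy argument for sets of subsums.

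**Theorem 15** *Let $\sigma$ be the hyperbolic tangent or the logistic function, and let $n=1$ and $k\ge2$. Fix $y$ and $\theta$ with $A_1A_2\ne0$ and $b_0\ne b_1$. There are constants $s_0>0$ and $C$ such that, for $0<s\le s_0$,*

$$\gamma_L(u_s)>0\quad\Longrightarrow\quad L\le2\log_k\log(1/s)+C.$$

**Proof** Let $s$ be small and put $\ell=\log(1/s)\ge1$. By (3.1), $u=u_s$ extends continuously to $\Sigma_k^\infty$, with the same recursion and the same margins.

The argument of $\sigma$ at a node labeled $x$ is $b_x+O(s)$. Put $\vartheta=1.01$. By the mean value theorem, a change in the state of the $i$-th child is passed to this node with the factor $sA_i\sigma'(b_x)$, multiplied by a number in $[1/\vartheta,\vartheta]$. Changing the label of a leaf from $0$ to $1$ changes its state by $\Delta=\sigma(b_1)-\sigma(b_0)+O(s)$, which is bounded away from zero.

For $d\ge1$, call the $2^d$ positions $\omega11$ with $\omega\in\{12,21\}^d$ the *switches of level $d$*. No switch is a prefix of another. Consider the infinite trees whose leaves are the switches, labeled $0$ or $1$, and whose inner nodes are the proper prefixes of switches, labeled $0$. Put

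$$\mu_i=sA_i\sigma'(b_0),\qquad e_d=|\Delta\,\mu_1^{d+2}\mu_2^d|.$$

Turning a switch of level $d$ from $0$ to $1$ changes $u$ by an amount whose sign depends only on $d$. Its modulus lies between $e_d\vartheta^{-2d-2}$ and $e_d^+=e_d\vartheta^{2d+2}$. So if exactly half of the switches of level $d$ carry label $1$, we can use them to move $u$ in either direction by at least

$$R_d=2^{d-1}e_d\,\vartheta^{-2d-2},$$

in steps of size at most $e_d^+$. We have

$$R_{d+1}/e_d^+=2^d\,|\mu_1\mu_2|\,\vartheta^{-4d-6}.$$

Since $\vartheta^4<2$, there is a positive integer $d_0=O(\ell)$ such that this ratio is at least $1$ for all $d\ge d_0$.

Start from a tree in which half of the switches of each level carry label $1$, and let $z$ be within distance $R_{d_0}$ of its state. Adjust the levels $d_0,d_0+1,\dots$ in turn. After level $d$, the distance to $z$ is at most $e_d^+\le R_{d+1}$. The trees converge and $e_d^+\to0$, so $z$ is the state of a tree. Hence $u(\Sigma_k^\infty)$ contains an interval of length $2R_{d_0}\ge\exp(-O(\ell^2))$.

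Now take the complete tree with leaves at depth $L-1$. Label its inner nodes $0$, and label its leaves in any of the $2^{k^{L-1}}$ ways by $0$ and $1$. Attach a variable tree as the first child of the leftmost leaf. The state of the root is a smooth function of the state of the attached tree, with derivative at least $\exp(-O(L\ell))$ in modulus. So for each labeling, the states of the root cover an interval of length at least $\exp(-O(L\ell+\ell^2))$.

If $\gamma_L>0$, these intervals are disjoint subsets of $[-1,1]$. Therefore $k^{L-1}=O(L\ell+\ell^2)$. If $L\le\ell$, this gives $k^L=O(\ell^2)$. Otherwise it gives $k^L=O(L^2)$, so $L$ is bounded. Both cases yield the claim. □

By (3.2), for almost every $\theta$ and all but countably many $s$, the encoder $u_s$ is injective on finite trees. By Theorem 15, for each small $s$ it nevertheless fails to be $L$-universal when $L$ is large. Injectivity statements such as those of (1, 3) therefore cannot by themselves give Theorem 9.

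## 7. Conclusions

For the standard sigmoidal activation functions, the equivalence between small weight RecNNs and definite memory tree models holds with one recursive neuron, the smallest possible number. It also holds for almost every initialization of a network of any given size, in the limit of small recursive weights. For other analytic activation functions two neurons suffice, whereas activation functions which are affine near the origin can require nearly $L$ neurons.

The saving concerns the recursive part only. As in (10), the size of the readout is not restricted, and the information about the top $L$ levels has to be carried by the precision of the state. For two $\tanh$ neurons this precision can be kept polynomial in the number of positions read. For one neuron we have shown that $s_L$ must be at least doubly exponentially small, but our compactness argument supplies no explicit admissible value. We also leave open whether one neuron suffices for every analytic activation function.
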